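# Distribution of roots of random polynomials with arbitrary exchangeable coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $P(z)=\phi(z)+\sum_{k<n}c_kz^k$, where $\phi$ is any nonrandom polynomial of degree at most $n$ and the $c_k$ are exchangeable complex random variables. No moment, symmetry or smoothness condition is imposed. In the annulus $|\xi|\le\frac1{200}\log n$, where $\xi=2n\log|z|$, the roots of a typical realization follow the average distribution obtained by giving independent uniform phases to the centered coefficients. The error is a negative power of $n$, with absolute constants. We then take $\phi=\Gamma z^n$, under a centering condition satisfied by every nondegenerate sequence of independent, identically distributed (iid) coefficients. We describe the possible large $n$ limits and give a necessary and sufficient condition for the radial law found in the Gaussian case by Mezincescu, Bessis, Fournier, Mantica and Aaron. For iid coefficients with regularly varying tails of index $-\alpha$, $0<\alpha<2$, and suitably scaled $\Gamma$, the limit is random and we compute its mean.

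## I. Introduction

Let $\phi$ be a nonrandom polynomial of degree at most $n$, and perturb it by random coefficients:
$$P(z)=\phi(z)+\sum_{k=0}^{n-1}c_kz^k. \tag{1.1}$$
The choice $\phi\equiv0$ gives the homogeneous, or Kac, polynomials. The choice $\phi=\Gamma z^n$ gives, after division by $\Gamma$, monic polynomials with disorder of strength $1/\Gamma$. Near the unit circle the natural coordinates are
$$z=re^{i\theta},\qquad r=e^{\xi/2n}. \tag{1.2}$$
Let $F(\xi)$ be the number of roots in $|z|\le e^{\xi/2n}$, divided by $n$. Let $\mu$ be the measure giving mass $1/n$ to the coordinates $(\xi,\theta)$ of each nonzero root.

For homogeneous polynomials, the limit of $\mathbb EF$ was found by Shepp and Vanderbei [1] for real Gaussian coefficients, and by Ibragimov and Zeitouni [2] in the domains of attraction of stable laws. Mezincescu, Bessis, Fournier, Mantica and Aaron [3] included a deterministic part. For iid real standard Gaussian $c_k$ and $\phi=\sqrt{\lambda n}\,z^n$, they showed that the average density of roots off the real axis is asymptotic to $-(n^2/\pi)G_\lambda'(\xi)$, where
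$$G_\lambda(\xi)=\Big(\frac1\xi-\frac1{e^\xi-1}\Big)\exp\Big[-\frac{\lambda\xi}{1-e^{-\xi}}\Big] \tag{1.3}$$
is the limit of $1-\mathbb EF(\xi)$.

Later work established universality in microscopic windows, under a $(2+\epsilon)$-moment condition [4,5] or for finite variance [6]. For individual realizations, Yakir [7] proved that $F(0)\to1/2$ in probability for random signs. Kawada [8] recently proved the case $\lambda=0$ of (1.3) almost surely, for iid coefficients that are Gaussian or bounded and symmetric. In the related problem of real zeros of trigonometric polynomials, Angst, Mansanarez, Pham and Poly [9] found random limits for symmetric coefficients attracted to a stable law.

Each of these results restricts the law of the coefficients. Here we look for a radial law that holds for every law and every $\phi$. We assume only that the vector $(c_0,\dots,c_{n-1})\in\mathbb C^n$ is *exchangeable*, that is, its law is invariant under permutations. This covers iid coefficients of any law, which may depend on $n$, as well as any fixed list of numbers put in random order. Söze [10] bounded the number of real roots of homogeneous real polynomials in this generality.

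Set
$$m=\frac1n\sum_kc_k,\qquad a_k=c_k-m,\qquad\sigma^2=\sum_k|a_k|^2. \tag{1.4}$$
Let $U_0,U_1,\dots$ be independent uniform points of the unit circle, independent of the coefficients, and define
$$P^U(z)=\phi(z)+\sum_{k=0}^{n-1}(m+a_kU_k)z^k. \tag{1.5}$$
Let $F^*$ and $\mu^*$ be the averages, *over the phases only*, of $F$ and $\mu$ for $P^U$. They depend on the realization only through $m$ and the moduli $|a_k|$.

In Section III we will prove the following result, in which $\Delta_n=\partial_\xi^2+(2n)^{-2}\partial_\theta^2$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every $n\ge2$, every $\phi$ of degree at most $n$ and every exchangeable vector of coefficients.*

*(a) If $g(\xi,\theta)$ is of class $C^2$, is $2\pi$-periodic in $\theta$, and vanishes for $|\xi|\ge\frac1{100}\log n$, then*
$$\mathbb E\,|\mu(g)-\mu^*(g)|\le Cn^{-1/100}\big(\|g\|_\infty+\|\Delta_ng\|_\infty\big). \tag{1.6}$$

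*(b) Let $\epsilon=n^{-1/400}$. With probability at least $1-C\epsilon$, simultaneously for all $|\xi|\le\frac1{200}\log n$,*
$$F^*(\xi-\epsilon)-\epsilon\le F(\xi)\le F^*(\xi+\epsilon)+\epsilon. \tag{1.7}$$

In Section IV we will take $\phi=\Gamma_nz^n$, with nonrandom $\Gamma_n\ge0$, and let $n\to\infty$. There we assume, besides exchangeability, that
$$\mathbb P(\sigma_n=0)\to0,\qquad m_n/\sigma_n\to0\ \text{ in probability}. \tag{1.8}$$
Every nondegenerate (not almost surely constant) iid sequence satisfies (1.8).

Put $s_n^2=\Gamma_n^2+\sigma_n^2$ and $\beta_n=\Gamma_n/s_n$. Let $\eta_{n,1}\ge\eta_{n,2}\ge\cdots$ be the numbers $|a_k|/s_n$ in decreasing order, followed by zeros. We call $(\beta_n,\eta_{n,1},\eta_{n,2},\dots)$ the *profile*. Profiles lie in a compact set for the product topology, so every subsequence has a further subsequence along which they converge in law. The next theorem therefore accounts for all possible limits. We write $v(\xi)=(e^\xi-1)/\xi$.

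**Theorem 2.** *Assume (1.8), and let the profiles converge in law to $(\beta,\eta_1,\eta_2,\dots)$. Put $\eta_0=(1-\beta^2-\sum_{j\ge1}\eta_j^2)^{1/2}$ and*
$$W(\xi)=\mathbb E_{U,Z}\log\Big|\beta e^{\xi/2}+\eta_0\sqrt{v(\xi)}\,Z+\sum_{j\ge1}\eta_je^{t_j\xi/2}U_j\Big|. \tag{1.9}$$
*Here $Z$ is a circular complex Gaussian with $\mathbb E|Z|^2=1$ and the $t_j$ are uniform on $[0,1]$. The profile, $Z$, the $t_j$ and the $U_j$ are independent.*

*Then $W$ is almost surely convex, and $\mu_n$ converges in law, for the vague topology, to $\pi^{-1}W''(d\xi)\,d\theta$. Moreover, $F_n(\xi)\to2W'(\xi)$ in law at every $\xi$ where $W$ is almost surely differentiable.*

From this we will obtain the exact range of validity of (1.3).

**Theorem 3.** *Assume (1.8) and let $0\le\lambda<\infty$. The following are equivalent:*

*(i) $1-\mathbb EF_n(\xi)\to G_\lambda(\xi)$ for every $\xi$;*

*(ii) $1-F_n(\xi)\to G_\lambda(\xi)$ in probability for every $\xi$;*

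*(iii) in probability,*
$$\max_k|a_k|/\sigma_n\to0\qquad\text{and}\qquad\Gamma_n^2/\sigma_n^2\to\lambda. \tag{1.10}$$

*For a nondegenerate iid sequence, these conditions hold for some choice of $\Gamma_n$ if and only if $\mathbb E\,|c_0|^2\mathbf 1_{\{|c_0|\le x\}}$ is slowly varying as $x\to\infty$.*

For heavy tails, the exponential in (1.3) is replaced by the tail of a stable law. Let $S_\alpha$ be the isotropic complex stable variable with
$$\mathbb Ee^{i\,\mathrm{Re}(\bar uS_\alpha)}=e^{-d_\alpha|u|^\alpha},\qquad d_\alpha=\alpha\int_0^\infty(1-J_0(x))\,x^{-\alpha-1}dx,$$
where $J_0$ is the Bessel function.

**Theorem 4.** *Let the $c_k$ be iid, with $\mathbb P(|c_0|>x)$ regularly varying of index $-\alpha$, $0<\alpha<2$. Suppose that $n\mathbb P(|c_0|>B_n)\to1$ and $\Gamma_n^2/B_n^2\to\lambda\in[0,\infty)$. Then Theorem 2 applies at every $\xi$, and the function $W'$ is not deterministic. With $y=\alpha\xi/2$,*
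$$1-\mathbb EF_n(\xi)\to\Big(\frac1y-\frac1{e^y-1}\Big)\,\mathbb P\Big\{|S_\alpha|^2>\lambda\Big(\frac{y}{1-e^{-y}}\Big)^{2/\alpha}\Big\}. \tag{1.11}$$

At $\lambda=0$, (1.11) reduces to the formula of [2].

Our statements concern root counts, since a density need not exist for general coefficients. We do not claim almost sure convergence, and the exponents in Theorem 1 are not optimized.

Several tools come from earlier work. Counting roots through concentration of the angular mean of $\log|P|$ is the method of [7,8]. Evaluation at random angles goes back to Salem and Zygmund [11] and is also used in [9]. Mean square comparison of permutation statistics is due to Hájek [12], and our matching estimate uses the Fourier method of Bobkov and Ledoux [13]. The profile is the analogue of Kallenberg's parameters for exchangeable sums [14].

Replacing powers of $e^{i\theta}$ by independent phases is the idea of the Boyd–Lawton theorem on Mahler measures [15], where the number of variables is fixed. For random signs, the singularity of the logarithm is controlled by a theorem of Nazarov, Nishry and Sodin [16]. To allow every law and every $\phi$, we use a different argument, based on transpositions.

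The next section fixes notation. Three elementary estimates are collected in the Appendix.

## II. Notations and conventions

Roots are counted with multiplicity, and the zero polynomial has no roots. Expressions such as $v(0)$ and $G_\lambda(0)$ are defined by continuity. The letter $C$ denotes absolute constants, unless a subscript shows a dependence. Theorem 1 is trivial for bounded $n$, so we always take $n$ larger than a suitable absolute constant.

Angular brackets denote the average $\langle h\rangle=(2\pi)^{-1}\int_{-\pi}^\pi h\,d\theta$. For a set $A$ of angles, $|A|=\langle\mathbf 1_A\rangle$. The *window* is the annulus $|\xi|\le\frac1{100}\log n$. In the window,
$$R^{-1}\le r^k\le R\quad(0\le k\le n),\qquad R=n^{1/200}. \tag{2.1}$$

For a polynomial $Q$ we put $\|Q\|_z=\max(|Q(z)|,|Q'(z)|,|Q''(z)|)$. The truncated logarithm $\ell_\tau(w)=\log\max(|w|,\tau)$ satisfies
$$|\ell_\tau(w)-\ell_\tau(w')|\le\log(1+|w-w'|/\tau). \tag{2.2}$$

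We write $S(z)=\sum a_kz^k$, $S^U(z)=\sum a_kU_kz^k$ and $f(z)=\phi(z)+m\sum_{k<n}z^k$. Thus $P=f+S$ and $P^U=f+S^U$. For fixed coefficients, $S^U(z)$ has the same rotation invariant law as $S^U(r)$. Finally, let
$$V(z)=\mathbb E_U\log|P^U(z)|,\qquad\mathcal M(\xi)=\langle\log|P|\rangle,\qquad\mathcal M^*(\xi)=\langle V\rangle. \tag{2.3}$$

If $P\not\equiv0$, the formulas of Green and Jensen read
$$\mu(g)=2\int\langle\log|P|\,\Delta_ng\rangle\,d\xi,\qquad\mathcal M(\xi)-\mathcal M(0)=\frac12\int_0^\xi F, \tag{2.4}$$
for compactly supported $g$ of class $C^2$. If $\sigma>0$, averaging over $U$ gives the same formulas for $\mu^*$, $V$, $\mathcal M^*$ and $F^*$. Fubini's theorem applies because of (A1).

## III. Distribution of roots for exchangeable coefficients

An independent uniform permutation $\pi$ does not change the law of the coefficients. We apply one and condition on the original vector, which fixes $f$ and $\sigma$. If $\sigma=0$, then $P^U=P$ and there is nothing to prove. Otherwise we divide $P$ by $\sigma$.

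It is therefore enough to treat the case where $f$ is nonrandom, of degree at most $n$, and
$$a_k=b_{\pi(k)},\qquad\sum_jb_j=0,\qquad\sum_j|b_j|^2=1, \tag{3.1}$$
with nonrandom $b_0,\dots,b_{n-1}$. Throughout this section, $r$ is a radius in the window. We first compare angular averages of bounded functions of $P$ and $P^U$, and then deal with the logarithm.

### A. Angular averages of Lipschitz functions

All values of $S$ and $S^U$ in the window lie in the disk $|s|\le R\sqrt n$. Let $h_\theta(s)$ be nonrandom real functions, measurable in $\theta$, that are bounded by $K$ and $\Lambda$-Lipschitz on this disk. We will estimate
$$Y=\big\langle h_\theta(S(re^{i\theta}))-\mathbb E_Uh_\theta(S^U(r))\big\rangle .$$

By (3.1), $\mathbb E|a_k|^2=1/n$ and $\mathbb Ea_k\bar a_l=-1/(n(n-1))$ for $k\ne l$. Hence, for nonrandom $w_k\in\mathbb C^2$,
$$\mathbb E\Big|\sum_ka_kw_k\Big|^2=\frac{\sum_k|w_k|^2}{n-1}-\frac{|\sum_kw_k|^2}{n(n-1)}\le\frac2n\sum_k|w_k|^2. \tag{3.2}$$

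Take two uniform angles $\theta,\theta'$ and two sequences of phases $U,U'$, all independent of one another and of $\pi$. Expanding the square writes $\mathbb EY^2$ as a sum of four terms, two with each sign, of the form
$$\mathbb E\,h_\theta\Big(\sum_ka_kr^ku_k\Big)\,h_{\theta'}\Big(\sum_ka_kr^ku'_k\Big). \tag{3.3}$$
Here the sequence $(u_k)$ is either $(e^{ik\theta})$ or $(U_k)$, and $(u'_k)$ is either $(e^{ik\theta'})$ or $(U'_k)$.

In all four cases, and for every $(p,q)\in\mathbb Z^2\setminus\{0\}$, the variables $u_k^p(u'_k)^q$, $0\le k<n$, are orthonormal. Let $x_k=r^k(u_k,u_k')$ and $\tilde x_k$ be the vectors belonging to two of the four cases. By (A3) there is a permutation $\omega$, depending only on $\theta,\theta',U,U'$, such that
$$\mathbb E\,\frac1n\sum_k|x_k-\tilde x_{\omega(k)}|^2\le CR^2n^{-2/5}\log^2n .$$

Now fix $\theta,\theta',U,U'$. Since $\pi$ is uniform, $\sum a_k\tilde x_k$ has the same law as $\sum a_k\tilde x_{\omega(k)}$. The product in (3.3) is a $2K\Lambda$-Lipschitz function of the pair of sums. Apply (3.2) with $w_k=x_k-\tilde x_{\omega(k)}$, and then average over the fixed variables. It follows that any two of the terms (3.3) differ by at most $CK\Lambda Rn^{-1/5}\log n$. Therefore
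$$\mathbb EY^2\le CK\Lambda R\,n^{-1/5}\log n. \tag{3.4}$$
No central limit theorem has been used, so the relative sizes of the $b_j$ play no role.

### B. Small values of the polynomial

Let us first fix a point $z$ of the window. Label the $b_j$ so that $|b_0|$ is maximal; then $|b_0|\ge n^{-1/2}$. The numbers $\mathrm{Re}(b_j/b_0)$ are at least $-1$ and sum to zero. Hence the set $\mathcal G$ of indices with $\mathrm{Re}(b_j/b_0)\le1/2$ has at least $n/3$ elements. For $j\in\mathcal G$ we have $|b_0-b_j|\ge1/(2\sqrt n)$.

Let $k_j=\pi^{-1}(j)$. Transposing $b_0$ and $b_j$ produces the polynomial
$$P_j=P+(b_0-b_j)(z^{k_j}-z^{k_0}),$$
which has the same law as $P$. For distinct $i,j\in\mathcal G$, the difference $T=P_j-P_i$ contains only the exponents $k_0,k_i,k_j$. With $D=z\,d/dz$,
$$(D-k_0)(D-k_i)T=(k_j-k_0)(k_j-k_i)(b_0-b_j)z^{k_j}.$$
The left side has modulus at most $4n^2\|T\|_z$, and the right side has modulus at least $1/(2R\sqrt n)$. Thus $\|T\|_z\ge2n^{-3}$, so at most one $j\in\mathcal G$ can satisfy $\|P_j\|_z<n^{-3}$. Taking expectations,
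$$\mathbb P\{\|P\|_z<n^{-3}\}\le3/n. \tag{3.5}$$

We now convert (3.5) into a bound for $\log|P|$. Put
$$\rho=n^{-59/60},\qquad H=n^{1/30},\qquad L=H\log^2n .$$
Call a point $\zeta$ of the unit circle *regular* if $|f(w)|\le e^H|f(\zeta)|$ whenever $|w-\zeta|\le20\rho$. If $f\equiv0$, every point is regular. Otherwise, with $w_i$ the roots of $f$, an irregular point satisfies
$$\sum_i\log\Big(1+\frac{20\rho}{|\zeta-w_i|}\Big)>H .$$
By (A4), each term has angular average at most $\int_0^1\log(1+20\rho/x)\,dx\le C\rho\log n$. The irregular points thus have measure at most
$$Cn\rho H^{-1}\log n=Cn^{-1/60}\log n.$$

Divide the circle into $\lceil2\pi/\rho\rceil$ equal arcs. Call an arc *good* if it contains a regular point, and choose one such point in every good arc. The remaining arcs have total measure at most $Cn^{-1/60}\log n$; in particular, good arcs exist. All these choices are nonrandom.

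Let $\Omega$ be the event that $\|P\|_\zeta\ge n^{-3}$ at every chosen point $\zeta$. This event does not depend on $r$, and (3.5) gives
$$\mathbb P(\Omega^c)\le Cn^{-1/60}. \tag{3.6}$$
On $\Omega$, some coefficient of $P$ has modulus at least $n^{-6}/2$. By Cauchy's inequality and (2.1), $\max_{|z|=r}|P|\ge n^{-7}$.

Assume that $\Omega$ occurs, and let $\zeta$ be the chosen point of a good arc. Let $z_0$ maximize $|P|$ on the disk $|w-\zeta|\le\rho$. Cauchy's inequalities give $|P(z_0)|\ge\rho^2n^{-3}/2\ge n^{-5}$. Also $|f(\zeta)|\le|P(z_0)|+\sqrt n$. Hence, for $|w-\zeta|\le20\rho$,
$$|P(w)|\le e^H\big(|P(z_0)|+\sqrt n\big)+\sqrt n\,e^{20n\rho}\le e^{2H}|P(z_0)| .$$

If $e^{i\theta}$ lies in this arc, then $z=re^{i\theta}$ is within $3\rho$ of $z_0$. Apply (A6) to $\Psi(w)=P(z_0+3\rho w)/P(z_0)$. If $z$ is at distance at least $n^{-3}$ from all roots of $P$, we obtain
$$\log|P(z)|\ge-5\log n-CH\log n>-L .$$

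Consider now the set $A=\{\theta:|P(re^{i\theta})|<e^{-L}\}$. On $\Omega$, the angles for which $z=re^{i\theta}$ is within $n^{-3}$ of a root have measure at most $Cn^{-2}$. By the preceding bound, any other angle of $A$ lies outside the good arcs. At such an angle $|P'/P|\le n^4$ and $|P''/P|\le n^8$, so that $\|P\|_z\le n^8e^{-L}<n^{-3}$. By (3.5) and Fubini's theorem,
$$\mathbb E\,\mathbf 1_\Omega|A|\le Cn^{-2}+\frac3n\,Cn^{-1/60}\log n\le Cn^{-61/60}\log n .$$

On $\Omega$, (A5) gives
$$\langle\mathbf 1_A\log(1/|P|)\rangle\le7|A|\log n+n|A|\log(e/|A|).$$
The function $x\log(e/x)$ is increasing and concave on $[0,1]$. We conclude that
$$\mathbb E\,\mathbf 1_\Omega\big\langle\mathbf 1_A\log(1/|P|)\big\rangle\le Cn^{-1/60}\log^2n. \tag{3.7}$$

### C. Logarithmic potential and root counts

Let $\chi(\theta)$ be nonrandom, real and measurable, with $|\chi|\le1$. Take $\tau=n^{-1/10}$ and write
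$$\log|P|-V=\big[\ell_\tau(P)-\mathbb E_U\ell_\tau(P^U)\big]+\big[\mathbb E_U\ell_\tau(P^U)-V\big]-\big[\ell_\tau(P)-\log|P|\big].$$

For the first bracket, use (3.4) with $h_\theta(s)=\chi(\theta)[\ell_\tau(f(z)+s)-\ell_\tau(f(z))]$. By (2.2) we may take $K=C\log n$ and $\Lambda=1/\tau$, whatever the size of $f$. The average of this bracket against $\chi$ thus has expected modulus at most $CR^{1/2}n^{-1/20}\log n$.

Since $\sum|a_k|^2r^{2k}\ge R^{-2}$, (A2) shows that the second bracket lies between $0$ and $C(R\tau)^{1/2}=CR^{1/2}n^{-1/20}$.

The third bracket lies between $0$ and $L\,\mathbf 1_{\{|P|<\tau\}}+\mathbf 1_A\log(1/|P|)$. Apply (3.4) to
$$h_\theta(s)=\max\big(0,\min(1,2-|f(z)+s|/\tau)\big),$$
and bound $\mathbb E_Uh_\theta(S^U)$ by (A1). This gives
$$\mathbb E\,\big|\{\theta:|P|<\tau\}\big|\le CR^{1/2}n^{-1/20}\log n .$$

Now $LR^{1/2}n^{-1/20}=n^{-17/1200}\log^2n$, and $17/1200>1/75$. Adding the three contributions and using (3.7), we arrive at
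$$\mathbb E\,\mathbf 1_\Omega\,\big|\big\langle\chi\,(\log|P|-V)\big\rangle\big|\le Cn^{-1/75} \tag{3.8}$$
for every radius in the window.

On $\Omega$, insert (3.8) into the first formula of (2.4) and integrate over $\xi$. Off $\Omega$, use $|\mu(g)-\mu^*(g)|\le2\|g\|_\infty$ together with (3.6). This proves (1.6).

With $\chi=1$, (3.8) gives $\mathbb E\,\mathbf 1_\Omega\int|\mathcal M-\mathcal M^*|\,d\xi\le Cn^{-1/80}$, the integral being over the window. By (2.4), $\mathcal M-\mathcal M^*$ is $\frac12$-Lipschitz. If its modulus exceeds $\epsilon^2/4$ somewhere in the window, the integral is therefore at least $\epsilon^4/32$. Since $n^{-1/80}=\epsilon^5$, Markov's inequality and (3.6) show that, with probability at least $1-C\epsilon$,
$$\sup_{|\xi|\le\frac1{100}\log n}|\mathcal M(\xi)-\mathcal M^*(\xi)|\le\epsilon^2/4. \tag{3.9}$$

Both $F$ and $F^*$ are nondecreasing. When (3.9) holds and $|\xi|\le\frac1{200}\log n$, we thus have
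$$\tfrac12\epsilon F(\xi)\le\mathcal M(\xi+\epsilon)-\mathcal M(\xi)\le\tfrac12\epsilon F^*(\xi+\epsilon)+\tfrac12\epsilon^2 .$$
The interval $[\xi-\epsilon,\xi]$ gives the opposite inequality in the same way. This proves (1.7) and completes the proof of Theorem 1.

## IV. Asymptotic distribution of roots for monic polynomials

We now take $\phi=\Gamma_nz^n$ and assume (1.8).

Let us first check that (1.8) holds for a nondegenerate iid sequence. Choose $T$ with $\mathbb P(|c_0|\le T)>1/2$. Almost surely, for large $n$, at least half of the coefficients have modulus at most $T$. This forces $|m_n|\le T+\sigma_n\sqrt{2/n}$. On the other hand,
$$\sigma_n^2\ge\frac12\sum_{2j+1<n}|c_{2j}-c_{2j+1}|^2\to\infty$$
almost surely, and (1.8) follows.

### A. The possible limits

Define
$$W_n(\xi)=\mathbb E_U\log|\Gamma_nr^n+S^U(r)|-\log s_n. \tag{4.1}$$
Formula (2.4), applied to $\Gamma_nz^n+S^U(z)$, shows that $W_n$ is convex, with slopes in $[0,\frac12]$.

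The function $V$ differs from $W_n+\log s_n$ only through the term $m_n(1-z^n)/(1-z)$ in $f$. Divide the polynomials by $\sigma_n$ and use (A2), (2.2) and (A4). For $|\xi|\le X$ and any $\tau>0$, we get
$$|V-\log s_n-W_n|\le C_X\sqrt\tau+\log\Big(1+\frac{C_X|m_n|}{\sigma_n\tau|\sin(\theta/2)|}\Big).$$
Letting $n\to\infty$ and then $\tau\to0$, we find
$$\sup_{|\xi|\le X}\big\langle|V-\log s_n-W_n|\big\rangle\to0\quad\text{in probability}. \tag{4.2}$$

We next show that $W_n\to W$ in law, for locally uniform convergence. By Skorokhod's representation and conditioning, we may suppose that the profiles are nonrandom and converge.

The positions $k_{n,j}$ of the ordered moduli, with ties broken at random, form a uniform permutation independent of the profile. We realize them as $k_{n,j}=\#\{i\le n:t_i<t_j\}$. By the Glivenko–Cantelli theorem, $\max_{j\le n}|k_{n,j}/n-t_j|\to0$ almost surely.

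Fix $\xi$, and put $x_{n,j}=\eta_{n,j}e^{k_{n,j}\xi/2n}$ and $x_j=\eta_je^{t_j\xi/2}$. Then $x_{n,j}\to x_j$ for each $j$. Also $\eta_{n,j}^2\le1/j$, so $x_{n,j}^2\le C_\xi/j$.

The variables $e^{t_j\xi}-v(\xi)$ are independent, bounded and centered. The sum $\sum_j(\eta_{n,j}^2-\eta_j^2)(e^{t_j\xi}-v(\xi))$ therefore has second moment at most $C_\xi\sum_j(\eta_{n,j}^2-\eta_j^2)^2$. This tends to zero by dominated convergence. Since $\sum_j\eta_{n,j}^2=1-\beta_n^2$, it follows that
$$\sum_jx_{n,j}^2\to\eta_0^2v(\xi)+\sum_jx_j^2\quad\text{in probability}. \tag{4.3}$$

Pass to a subsequence along which (4.3) holds almost surely. Write $J_0(x)=e^{-x^2/4}\psi(x)$, so that $\psi(x)=1+O(x^4)$ on bounded sets. For fixed $t_j$, the characteristic function of $\sum_jx_{n,j}U_j$ is
$$\exp\Big(-\frac{|u|^2}4\sum_jx_{n,j}^2\Big)\prod_j\psi(|u|x_{n,j}).$$
By (4.3) and the bound $x_{n,j}^4\le C_\xi j^{-2}$, it converges to $e^{-|u|^2\eta_0^2v(\xi)/4}\prod_jJ_0(|u|x_j)$. This is the characteristic function of the sum of the last two terms in (1.9).

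By rotation invariance, we may give the terms $\beta_ne^{\xi/2}$ and $\beta e^{\xi/2}$ an independent phase $U_0$. The resulting sums have second moments between $e^{-|\xi|}$ and $e^{|\xi|}$. They satisfy (A1), which passes to weak limits. The logarithms of their moduli are thus uniformly integrable, and $W_n(\xi)\to W(\xi)$ in probability.

The same uniform integrability shows that $W$ is continuous, and bounded on compact sets by a nonrandom constant. As the $W_n$ are convex and $\frac12$-Lipschitz, so is $W$ almost surely, and the convergence is locally uniform in probability.

By (1.6), (2.4) and (4.2), for compactly supported $g$ of class $C^2$,
$$\mu_n(g)-2\int W_n\,\langle\partial_\xi^2g\rangle\,d\xi\to0\quad\text{in probability}.$$
This gives the stated limit of $\mu_n$. By (3.9) and (4.2), we also have, in law and locally uniformly,
$$\frac12\int_0^\xi F_n\to W(\xi)-W(0). \tag{4.4}$$
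One-sided derivatives of convergent convex functions converge wherever the limit is differentiable. The continuous mapping theorem now completes the proof of Theorem 2.

Mass can escape to $\xi=\pm\infty$, which is why the vague topology is used. For example, if $\eta_1=1$, then $W(\xi)=t_1\xi/2$ and $F_n(\xi)\to t_1$ in law.

### B. Range of validity of the Gaussian law

For a rotation invariant variable $X$ and a constant $w$, Jensen's formula gives $\mathbb E\log|w+X|=\mathbb E\log\max(|w|,|X|)$. Define
$$\Phi(x,y)=\mathbb E\max(x,\,y+\log|Z|),\qquad W_\lambda(\xi)=\Phi\big(\tfrac12\log\lambda+\tfrac12\xi,\ \tfrac12\log v(\xi)\big), \tag{4.5}$$
where $x=-\infty$ is allowed. On $\mathbb R^2$, $\Phi$ is convex and strictly increasing in each variable. Moreover $\Phi(x,y)=y+\Phi(x-y,0)$, and $\Phi(\cdot,0)$ is strictly convex.

Since $\mathbb P(|Z|^2>x)=e^{-x}$, differentiation gives
$$1-2W_\lambda'(\xi)=\Big(1-\frac{v'(\xi)}{v(\xi)}\Big)\exp\Big[-\frac{\lambda e^\xi}{v(\xi)}\Big]=G_\lambda(\xi).$$

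Condition (1.10) says precisely that the profiles converge to the point with $\beta^2=\lambda/(1+\lambda)$ and $\eta_j=0$ for all $j\ge1$. At this point $W-W_\lambda$ is constant. So (iii) implies (ii) by Theorem 2, and (ii) implies (i) because $0\le F_n\le1$.

Conversely, assume (i), and consider any subsequential limit in law of the profiles. By (4.4) and bounded convergence, $\mathbb EW=W_\lambda+\kappa$ for a finite constant $\kappa$. We examine this identity as $\xi\to-\infty$, as $\xi\to+\infty$, and at $\xi=0$.

First, $\mathbb EW(\xi)-\frac12\log v(\xi)=\mathbb E\log|\eta_0Z+Y_\xi|$, where
$$Y_\xi=v(\xi)^{-1/2}\Big(\beta e^{\xi/2}+\sum_{j\ge1}\eta_je^{t_j\xi/2}U_j\Big).$$
As $\xi\to-\infty$ we have $v(\xi)\sim1/|\xi|$, so each term of $Y_\xi$ tends to zero almost surely. The sum of the terms with $j>N$ has second moment $\mathbb E\sum_{j>N}\eta_j^2$, independently of $\xi$. Hence $Y_\xi\to0$ in probability. Also $\mathbb E|Y_\xi|^2\le2$ for $\xi\le0$.

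Bounding the logarithm from above by $\ell_\tau$, and letting $\tau\to0$ after $\xi\to-\infty$, we obtain
$$\limsup_{\xi\to-\infty}\mathbb E\log|\eta_0Z+Y_\xi|\le\mathbb E\log\eta_0+\mathbb E\log|Z| .$$
In the same limit, $W_\lambda(\xi)-\frac12\log v(\xi)\to\mathbb E\log|Z|$.

As $\xi\to+\infty$, divide the sum in (1.9) by $e^{\xi/2}$. The result tends to $\beta$ in mean square, because $e^{-\xi}v(\xi)\to0$. The same argument gives $\limsup(\mathbb EW(\xi)-\xi/2)\le\mathbb E\log\beta$, whereas $W_\lambda(\xi)-\xi/2\to\frac12\log\lambda$. The two limits together yield
$$\mathbb E\log\eta_0\ge\kappa,\qquad\mathbb E\log\beta\ge\kappa+\tfrac12\log\lambda. \tag{4.6}$$
In particular, $\eta_0>0$ almost surely.

At $\xi=0$,
$$W(0)=\mathbb E_{U,Z}\log\max\Big(|\beta+\eta_0Z|,\ \Big|\sum_{j\ge1}\eta_jU_j\Big|\Big)\ge\Phi(\log\beta,\log\eta_0).$$
The inequality is strict if $\eta_1>0$, since $\beta+\eta_0Z$ has a positive density near the origin.

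Suppose that $\lambda>0$. By (4.6), $\log\beta$ and $\log\eta_0$ are integrable, and Jensen's inequality gives
$$\begin{aligned}\mathbb EW(0)&\ge\mathbb E\,\Phi(\log\beta,\log\eta_0)\ge\Phi(\mathbb E\log\beta,\mathbb E\log\eta_0)\\&\ge\Phi(\kappa+\tfrac12\log\lambda,\kappa)=W_\lambda(0)+\kappa=\mathbb EW(0).\end{aligned} \tag{4.7}$$
All three inequalities are thus equalities. The first forces $\eta_1=0$ almost surely. The second forces $\beta/\eta_0$ to be constant. The third forces equality in (4.6), so that $\beta^2/\eta_0^2=\lambda$.

If $\lambda=0$, we use instead
$$\mathbb EW(0)\ge\mathbb E\,\Phi(\log\beta,\log\eta_0)\ge\mathbb E\log\eta_0+\mathbb E\log|Z|\ge\kappa+\mathbb E\log|Z|=\mathbb EW(0).$$
Equality now forces $\eta_1=\beta=0$ almost surely. In both cases every subsequential limit is the point described by (1.10). Hence (i) implies (iii).

It remains to interpret (1.10) for a nondegenerate iid sequence. If $\mathbb E|c_0|^2<\infty$, the truncated second moment is slowly varying. In this case $\sigma_n^2/n\to\mathrm{Var}\,c_0$ and $\max|a_k|=o(\sqrt n)$ almost surely. So (1.10) holds with $\Gamma_n^2=\lambda n\,\mathrm{Var}\,c_0$.

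If $\mathbb E|c_0|^2=\infty$, put $Q_n=\sum_{k<n}|c_k|^2$. For every $T$, the Cauchy–Schwarz inequality gives
$$|m_n|\sqrt{n/Q_n}\le T\sqrt{n/Q_n}+\Big(\frac1n\#\{k<n:|c_k|>T\}\Big)^{1/2}.$$
Letting $n\to\infty$ and then $T\to\infty$, we obtain, almost surely,
$$n|m_n|^2=o(Q_n),\qquad\sigma_n^2=Q_n-n|m_n|^2\sim Q_n. \tag{4.8}$$
In (1.10) we may therefore replace $a_k$ by $c_k$ and $\sigma_n^2$ by $Q_n$.

For iid variables $X_k\ge0$, not almost surely zero, the following are known to be equivalent ([17]; [18], Sections 8.8 and 8.15):

- $\max_{k<n}X_k/\sum_{k<n}X_k\to0$ in probability;
- $\mathbb EX_0\mathbf 1_{\{X_0\le x\}}$ is slowly varying;
- $\sum_{k<n}X_k/q_n\to1$ in probability, for some constants $q_n>0$.

Taking $X_k=|c_k|^2$, and $\Gamma_n^2=\lambda q_n$ for sufficiency, completes the proof of Theorem 3.

### C. Heavy-tailed coefficients

Assume the hypotheses of Theorem 4. Let $\gamma_1<\gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. We use the theorem of LePage, Woodroofe and Zinn [19], applied to $|c_k|^2$. It says that the decreasing order statistics of $|c_k|/B_n$, jointly with $Q_n/B_n^2$, converge in law to $(\gamma_j^{-1/\alpha})_{j\ge1}$ and $\sum_j\gamma_j^{-2/\alpha}$.

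By (4.8), the centering is negligible. Thus Theorem 2 applies with
$$s^2=\lambda+\sum_j\gamma_j^{-2/\alpha},\qquad\beta=\sqrt\lambda/s,\qquad\eta_j=\gamma_j^{-1/\alpha}/s,\qquad\eta_0=0 .$$

Put $y=\alpha\xi/2$. The points $\gamma_j^{-1/\alpha}e^{t_j\xi/2}$ form a Poisson process, and the mean number of them above $x$ is $v(y)x^{-\alpha}$. By the exponential formula for Poisson processes, $\sum_j\gamma_j^{-1/\alpha}e^{t_j\xi/2}U_j$ has the law of $v(y)^{1/\alpha}S_\alpha$.

The variable $S_\alpha$ has a bounded density and finite moments of order less than $\alpha$, so $\log|S_\alpha|$ is integrable. Hence, up to an additive constant,
$$\mathbb EW(\xi)=\mathbb E\max\Big(\tfrac12\log\lambda+\tfrac12\xi,\ \tfrac1\alpha\log v(y)+\log|S_\alpha|\Big). \tag{4.9}$$

The right side is differentiable everywhere, because $|S_\alpha|$ has no atoms. Since $W$ is convex and Lipschitz, it is then almost surely differentiable at each given $\xi$. Theorem 2 and bounded convergence give $\mathbb EF_n(\xi)\to2(\mathbb EW)'(\xi)$. Differentiating (4.9) yields (1.11).

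To see that the limit is random, let $0<\delta<1/2$. The event $\eta_1^2>1-\delta$ has positive probability and is independent of $t_1$. On this event, for $0\le\xi\le1$,
$$\log(\eta_1e^{t_1\xi/2})\le W(\xi)\le\tfrac12\log(e^{t_1\xi}+e\delta).$$
The lower bound comes from averaging over $U_1$, and the upper bound from the second moment. Hence $W(1)-W(0)=t_1/2+O(\delta)$ on this event. For small $\delta$ this cannot be constant, and Theorem 4 is proved.

For tails of Cauchy type, $\alpha=1$, we have $d_1=1$ and $\mathbb P(|S_1|^2>x)=(1+x)^{-1/2}$. The counterpart of (1.3) is then elementary:
$$1-\mathbb EF_n(\xi)\to\Big(\frac2\xi-\frac1{e^{\xi/2}-1}\Big)\Big[1+\frac{\lambda\xi^2}{4(1-e^{-\xi/2})^2}\Big]^{-1/2}. \tag{4.10}$$
For $\lambda>0$ this decays like $\xi^{-2}$ as $\xi\to+\infty$, while the Gaussian law decays exponentially.

## Appendix A: Auxiliary estimates

### 1. Sums with random phases

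Let $X=w+\sum_kx_kU_k$ be a finite sum with $s^2=\sum|x_k|^2>0$. Then
$$\mathbb P(|X|<y)\le C(y/s)^{1/2}. \tag{A1}$$
To check this, take $s=1$ and $y\le1$. If some $|x_k|\ge\sqrt y$, condition on the other phases. A disk of radius $y$ covers at most a fraction $Cy/|x_k|$ of a circle of radius $|x_k|$, which gives (A1).

Otherwise $\sum|x_k|^3\le\sqrt y$. The Berry–Esseen theorem, applied to $\mathrm{Re}\,X$, then bounds the probability by $C(y+\sqrt y)$.

Integrating (A1), we get
$$0\le\mathbb E\,\ell_\tau(X)-\mathbb E\log|X|=\int_0^\tau\mathbb P(|X|<y)\,\frac{dy}y\le C(\tau/s)^{1/2}. \tag{A2}$$

### 2. Matching of phases

Let $(u_k,u_k')$, $0\le k<n$, be random points of the two-dimensional torus. Assume that, for each $\nu=(p,q)\in\mathbb Z^2\setminus\{0\}$, the variables $u_k^p(u_k')^q$ are orthonormal. Split the indices into consecutive blocks with lengths between $N$ and $2N$, where $N=\lfloor n^{4/5}\rfloor$. The empirical measure $\varrho$ of the points in one block satisfies $\mathbb E|\hat\varrho(\nu)|^2\le1/N$ for $\nu\ne0$.

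A $1$-Lipschitz function $h$ on the torus satisfies $\sum|\nu|^2|\hat h(\nu)|^2\le1$. Convolution with the heat kernel at time $1/N$ changes it by at most $CN^{-1/2}$. Following [13], Kantorovich duality and the Cauchy–Schwarz inequality therefore bound the $1$-Wasserstein distance from $\varrho$ to Haar measure by
$$CN^{-1/2}+\Big(\sum_{\nu\ne0}|\nu|^{-2}e^{-2|\nu|^2/N}|\hat\varrho(\nu)|^2\Big)^{1/2}.$$
The expectation of this quantity is at most $C(N^{-1}\log n)^{1/2}$.

Given two such arrays, the triangle inequality gives the same bound between their empirical measures on each block. By Birkhoff's theorem, an optimal coupling is realized by a permutation of the block. Let $\omega$ be the union of these permutations, and let $x_k=r^k(u_k,u_k')$ and $\tilde x_k$ be the weighted points of the two arrays.

Squared distances on the torus are at most a constant times the distances. For $r$ in the window and $k,l$ in the same block, $|r^k-r^l|\le RNn^{-1}\log n$. Consequently,
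$$\mathbb E\,\frac1n\sum_k|x_k-\tilde x_{\omega(k)}|^2\le CR^2\Big[\Big(\frac{\log n}N\Big)^{1/2}+\Big(\frac{N\log n}n\Big)^2\Big]\le CR^2n^{-2/5}\log^2n. \tag{A3}$$

### 3. Lower bounds for holomorphic functions

The following are standard inequalities of Remez and Cartan type. The identity $|re^{i\theta}-r'e^{i\theta'}|^2=(r-r')^2+4rr'\sin^2\frac{\theta-\theta'}2$ gives, for $|\theta-\theta'|\le\pi$,
$$|re^{i\theta}-r'e^{i\theta'}|\ge(r+r')\Big|\sin\frac{\theta-\theta'}2\Big|\ge(r+r')\frac{|\theta-\theta'|}\pi. \tag{A4}$$

Let $Q\not\equiv0$ be a polynomial of degree at most $n$, and let $A$ be a set of angles. A linear factor $z-r'e^{i\theta'}$ has maximum modulus $r+r'$ on $|z|=r$. Applying (A4) to each factor of $Q$,
$$\Big\langle\mathbf 1_A\log\frac{\max_{|z|=r}|Q|}{|Q(re^{i\theta})|}\Big\rangle\le n\int_0^{|A|}\log\frac1x\,dx=n|A|\log\frac e{|A|}. \tag{A5}$$

Finally, let $\Psi$ be holomorphic near the disk $|w|\le6$, with $|\Psi(0)|=1$ and $|\Psi|\le e^h$ on that disk. By Jensen's formula, $\Psi$ has at most $h/\log2$ zeros in $|w|<3$. Let $B$ be their Blaschke product for the disk of radius $3$.

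The function $h-\log|\Psi/B|$ is harmonic and nonnegative in that disk, and is at most $h$ at the origin. Harnack's inequality gives $\log|\Psi/B|\ge-h$ for $|w|\le1$. If such a point $w$ is at distance at least $d\in(0,1]$ from all zeros, each factor of $B$ has modulus at least $d/4$ there. Hence
$$\log|\Psi(w)|\ge-Ch\log(4/d). \tag{A6}$$

## References

1. L. A. Shepp and R. J. Vanderbei, *The complex zeros of random polynomials*, Trans. Amer. Math. Soc. **347** (1995).
2. I. Ibragimov and O. Zeitouni, *On roots of random polynomials*, Trans. Amer. Math. Soc. **349** (1997).
3. G. A. Mezincescu, D. Bessis, J.-D. Fournier, G. Mantica and F. D. Aaron, *Distribution of roots of random real generalized polynomials*, J. Stat. Phys. **86** (1997); arXiv:chao-dyn/9606012.
4. T. Tao and V. Vu, *Local universality of zeroes of random polynomials*, arXiv:1307.4357.
5. Y. Q. Do, *Real roots of random polynomials with coefficients of polynomial growth: a comparison principle and applications*, arXiv:1905.02101.
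6. Z. Kabluchko, B. Khoruzhenko and A. Marynych, *On the distribution patterns of zeros for random polynomials with regularly varying coefficients*, arXiv:2511.12302.
7. O. Yakir, *Approximately half of the roots of a random Littlewood polynomial are inside the disk*, Studia Math. **261** (2021).
8. S. Kawada, *Universal radial laws for random polynomials: Erdős Problem #522 and non-universal fluctuations*, arXiv:2610.11324.
9. J. Angst, P. Mansanarez, V.-H. Pham and G. Poly, *Roots of random trigonometric polynomials with heavy-tailed coefficients*, arXiv:2612.30202.
10. K. Söze, *Real zeroes of random polynomials, II: Descartes' rule of signs and anti-concentration on the symmetric group*, arXiv:1601.04858.
11. R. Salem and A. Zygmund, *Some properties of trigonometric series whose terms have random signs*, Acta Math. **91** (1954).
12. J. Hájek, *Some extensions of the Wald–Wolfowitz–Noether theorem*, Ann. Math. Statist. **32** (1961).
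13. S. G. Bobkov and M. Ledoux, *A simple Fourier analytic proof of the AKT optimal matching theorem*, Ann. Appl. Probab. **31** (2021).
14. O. Kallenberg, *Canonical representations and convergence criteria for processes with interchangeable increments*, Z. Wahrsch. Verw. Gebiete **27** (1973).
15. W. M. Lawton, *A problem of Boyd concerning geometric means of polynomials*, J. Number Theory **16** (1983).
16. F. Nazarov, A. Nishry and M. Sodin, *Log-integrability of Rademacher Fourier series, with applications to random analytic functions*, St. Petersburg Math. J. **25** (2014).
17. G. L. O'Brien, *A limit theorem for sample maxima and heavy branches in Galton–Watson trees*, J. Appl. Probab. **17** (1980).
18. N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
19. R. LePage, M. Woodroofe and J. Zinn, *Convergence to a stable distribution via order statistics*, Ann. Probab. **9** (1981).
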